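\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}^{\infty}_{\mathrm{loc}}}
\newcommand{\Kb}{\overline{\mathcal{K}}^{\infty}_{\mathrm{loc}}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
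\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Admissible preferences and mean-field limits for regular forward utilities with relative performance concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to closure, the initial wealth utilities that can occur in an $n$-player forward Nash equilibrium of investment and consumption under asset specialization. Each utility may carry an arbitrary volatility along its owner's idiosyncratic noise and the common noise. We consider smooth solutions of the consistency SPDE that satisfy a true martingale condition, and we assume that the competitors keep taking idiosyncratic risk. Let $\Sc$ be the closed class generated by the constant relative risk aversion (CRRA) utilities through sums and sup-convolutions. If the consumption utility lies in $\Sc$, or if the optimal consumption rate is bounded and independent of wealth, then the wealth utility lies in $\Sc$ at all times, whatever the volatility. In particular, relative risk aversion is non-increasing in wealth, although this is not sufficient. Conversely, every bounded strategy profile is an equilibrium for a set of initial utilities that is dense in $\Sc$. The mean-field game, by contrast, accepts every smooth initial utility. Among its equilibria with constant non-zero portfolios, bounded wealth-independent consumption rates and initial marginal utility vanishing at infinity, the limits of such $n$-player equilibria are exactly those whose wealth utility stays in $\Sc$.
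\end{abstract}

\section*{Introduction}

We consider the $n$-player and mean-field investment-consumption games with forward relative performance criteria of Broux-Quemerais, Matoussi and Zhou \cite{BMZ}. Each agent trades one stock, driven by her own noise $W^i$ and by a common noise $B$, and compares her wealth and consumption with the geometric averages of her competitors. Her wealth utility is a random field
\[
dU^i(t,x)=\beta^i(t,x)\,dt+\gamma^{i,W}(t,x)\,dW^i_t+\gamma^{i,B}(t,x)\,dB_t ,
\]
whose volatility is a preference input and whose drift is fixed by a Hamilton-Jacobi-Bellman stochastic partial differential equation (HJB-SPDE). We ask which preferences this equation allows.

Forward utilities go back to Musiela and Zariphopoulou \cite{MZ09}. Their SPDE is ill-posed, so a basic question is to identify the admissible initial utilities. For a single agent, the answer is known at two extremes. With zero volatility, Widder's theorem shows that the inverse marginal utility must be a mixture of powers \cite{MZ10}; see \cite{Kallblad} for consumption, \cite{ASS} for factor models, and \cite{AZ} for inverse investment problems in complete markets. With unrestricted volatility, the stochastic flows of \cite{EKM}, \cite{EKHM} produce solutions from essentially any initial utility. Mixtures of power utilities with non-zero volatility are studied in \cite{AS}, where it is observed that they can make any portfolio optimal.

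Relative performance games under asset specialization were solved for CRRA expected utility in \cite{LZ}, \cite{LS}. The forward version is due to Anthropelos, Geng and Zariphopoulou \cite{AGZ}; see also \cite{dRP}, \cite{Z24}. The part of the benchmark that an agent cannot hedge adds a second-order term to her equation, and convex duality no longer linearizes it. In \cite{AGZ}, the CRRA case is solved with zero volatility, while the admissible initial data and the convergence to a mean-field game are left open. Non-zero volatility enters in \cite{BMZ}, with verification theorems and CRRA equilibria. That paper proposes the volatility as a calibration tool for inverse preference problems, and ends by asking for an exhaustive characterization of the admissible criteria.

We describe the admissible initial utilities, up to closure, for all volatilities at once. Let $\Sc$ be the closure of the set of utilities obtained from CRRA utilities by finitely many sums and sup-convolutions. We work with \emph{regular} criteria, which are smooth solutions of the HJB-SPDE satisfying a true martingale condition. We assume that the idiosyncratic risk of the competitors accumulates without bound. We also assume that the consumption utility lies in $\Sc$, or that the optimal consumption rate is bounded and independent of wealth. Theorem \ref{thm:nec} then gives
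\[
U^i(t,\cdot)\in\Sc\qquad\text{for all }t\ge0 .
\]
No Markov structure, no bound on the volatility and no bound on risk aversion is required. Thus no volatility makes an exponential utility, or a shifted power utility $(1+x)^{1-\alpha}/(1-\alpha)$, admissible in this class. Theorem \ref{thm:suf} is the converse: any bounded strategy profile is a forward Nash equilibrium for initial utilities arbitrarily close to prescribed elements of $\Sc$. The closure of the admissible set is therefore $\Sc$, for every market, every number of players and every bounded behavior with persistent idiosyncratic risk.

The mean-field game behaves differently. Its benchmark is driven by the common noise alone, and every smooth initial utility is admissible. Many mean-field equilibria are therefore not limits of $n$-player equilibria of the above kind. For equilibria with constant portfolios and wealth-independent consumption rates, under Assumption \ref{ass:MF}, Theorem \ref{thm:MF} identifies the limits exactly, at the level of the whole utility random field. They are the equilibria whose wealth utility stays in $\Sc$. An initial utility outside $\Sc$ can be sustained among $n$ players for a time of order at most $n$, when each competitor's idiosyncratic exposure is bounded below.

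The main new estimate is a dissipation inequality, Proposition \ref{prop:diss}. It shows that unhedgeable competition flattens relative risk aversion, with a constant that does not depend on the volatility. CRRA utilities thus play the role of a terminal condition that the forward problem does not have. We carry this information back in time with a separately concave function of the optimal wealths and marginal utilities. Several tools are borrowed. The primal and dual flows are those of \cite{EKM}, and the orthogonality of their derivatives is central in \cite{KS}. Separately concave functions of martingales come from \cite{Burk}, \cite{AH}. Cones of utilities stable under sup-convolution appear in \cite{Kramkov}, and our converse imitates the sequential lamination of composite materials \cite{Milton}.

Section \ref{sect:setting} introduces regular criteria and the class $\Sc$. Section \ref{sect:n} proves the two $n$-player theorems. The mean-field limit is treated in Section \ref{sect:MF}. Section \ref{sect:disc} shows by examples what happens when the assumptions are removed.

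\medskip
\noindent\textbf{Notations:}\\
The filtration $(\F_t)$ is the augmented filtration of independent Brownian motions $B,W^1,\dots,W^n$, with $n\ge2$. A process is called \emph{bounded} if it is bounded by a constant on each interval $[0,T]$. We write $\K$ (resp.\ $\Kb$) for the progressively measurable fields on $\R^+\times(0,\infty)$ that are $C^\infty$ in $x$, and such that the supremum of each $x$-derivative (of order $\ge0$) on each compact set is a.s.\ locally integrable (resp.\ square integrable) in time. A \emph{smooth It\^o field} has a $C^\infty$ initial value, a drift in $\K$ and a volatility in $\Kb$. Its $x$-derivatives are continuous It\^o fields, obtained by differentiating its characteristics, and the It\^o-Ventzel formula applies to them \cite[Chapter 3]{Kunita}.

\paragraph{Utility functions -} A utility is a $C^1$ function $u$ on $(0,\infty)$ whose marginal $f=u'$ is positive and strictly decreasing. When speaking of classes of utilities, we identify $u$ with $f$. Utilities converge when their marginals converge pointwise. By monotonicity this is locally uniform convergence, so it is metrizable. We call $u$ an Inada utility if $f$ is onto $(0,\infty)$. In that case $\widetilde u(y)=\sup_x\{u(x)-xy\}$ is finite for all $y>0$.

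\section{Regular forward relative performance criteria} \label{sect:setting}

We first isolate the part of the benchmark to which an agent's utility does not react. We then define regular criteria and rewrite their SPDE in terms of marginal utility. Finally, we introduce the class $\Sc$ and a finite-dimensional test for membership in it.

\subsection{Asset specialization and unhedgeable competition}

\paragraph{Wealth and benchmark -} A strategy of agent $k$ is a progressively measurable pair $(\pi^k,c^k)$, with $c^k>0$ and $|\pi^k|^2+c^k$ a.s.\ locally integrable. Her wealth solves
\[
dX^k_t=X^k_t\big(\pi^k_t(\mu_k\,dt+\nu_k\,dW^k_t+\sigma_k\,dB_t)-c^k_t\,dt\big),\qquad X^k_0=x^k>0,
\]
where $\mu_k\in\R$, $\nu_k,\sigma_k\ge0$ and $\nu_k^2+\sigma_k^2>0$. Fix an agent $i$, with competition weight $\theta_i\in[0,1]$, and fix the strategies of the others. Her benchmarks for wealth and consumption are
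\[
N_t=\prod_{k\ne i}(X^k_t)^{\frac{\theta_i}{n-1}},\qquad N^c_t=\prod_{k\ne i}(c^k_tX^k_t)^{\frac{\theta_i}{n-1}} .
\]
Set $\varsigma=(\nu_i^2+\sigma_i^2)^{1/2}$, $\lambda=\mu_i/\varsigma$, and
\[
W^S=\frac{\nu_iW^i+\sigma_iB}{\varsigma},\qquad W^\perp=\frac{\nu_iB-\sigma_iW^i}{\varsigma},\qquad H_t=e^{-\lambda W^S_t-\lambda^2t/2}.
\]
In terms of $h=\varsigma\pi X$ and $C=cX$, a wealth process of agent $i$ satisfies
\begin{equation}\label{eq:wealth}
dX_t=h_t\,(dW^S_t+\lambda\,dt)-C_t\,dt .
\end{equation}

\paragraph{The competitors' noise -} Define
\[
M_t=\frac{\theta_i}{n-1}\sum_{k\ne i}\int_0^t\nu_k\pi^k_s\,dW^k_s,\qquad
\kappa_t=\frac{\theta_i}{n-1}\Big(\sum_{k\ne i}(\nu_k\pi^k_t)^2\Big)^{1/2},
\]
so that $d\langle M\rangle_t=\kappa_t^2dt$. We call an It\^o process or field \emph{insulated} if its volatility has no component along $W^k$ for $k\neq i$. Its coefficients may still depend on the past of all the noises. The wealth processes of agent $i$ and the process $Ne^{-M}$ are insulated.

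\begin{ass}[Persistent competition]\label{ass:pers}
For all $t\ge0$ and $K>0$, there is a deterministic $T$ such that $\int_t^T\kappa_s^2\,ds\ge K$ a.s.
\end{ass}

This holds as soon as $\theta_i>0$ and one competitor keeps $|\nu_k\pi^k|$ above a positive constant.

\subsection{Regular criteria in the It\^o framework}

Given utility fields $U$ and $V$ for relative wealth and relative consumption, set $\sU(t,x)=U(t,x/N_t)$ and $\sV(t,C)=V(t,C/N^c_t)$. The performance of agent $i$ is $Q_t=\sU(t,X_t)+\int_0^t\sV(s,C_s)\,ds$. For an It\^o field $F$, let $F^0$ denote its drift and $F^S$ its volatility along $W^S$. By the It\^o-Ventzel formula, the maximal drift of $Q$ is zero when
\begin{equation}\label{eq:HJB}
\sU^0+\sup_{h\in\R,\ C>0}\Big\{(\lambda h-C)\sU_x+\tfrac12h^2\sU_{xx}+h\,\sU^S_x+\sV(t,C)\Big\}=0 .
\end{equation}
This is the consistency HJB-SPDE of \cite{BMZ}, written in absolute rather than relative wealth.

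\begin{defi}\label{def:reg}
The pair $(U,V)$ is a \emph{regular criterion} for agent $i$ if:
\begin{enumerate}[(R1)]
\item $U$ is an insulated smooth It\^o field with $U_x>0>U_{xx}$, and $V$ is a progressively measurable field of utilities.
\item Equation \eqref{eq:HJB} holds, and the supremum is attained at $(h^*,C^*)(t,x)$, with $C^*\in\K$.
\item From every $(t,x)$, equation \eqref{eq:wealth} with this feedback has a global positive solution $X$. Moreover, with $Y_s=\sU_x(s,X_s)$,
\begin{equation}\label{eq:budget}
\e\Big[X_TY_T+\int_t^TC_sY_s\,ds\ \Big|\ \F_t\Big]=X_tY_t,\qquad T\ge t .
\end{equation}
\end{enumerate}
A \emph{regular forward Nash equilibrium} consists of $n$ strategies and $n$ regular criteria such that each strategy is the one generated by its owner's optimal feedback from her initial wealth. Regularity on a bounded interval $[0,T]$ is defined in the same way.
\end{defi}

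Insulation in (R1) is exactly the form of volatility used in \cite{BMZ}, and it includes zero volatility. By (R2), $Q$ has non-positive drift under every strategy and zero drift at the optimum, which is the martingale optimality required in \cite{BMZ}.

\begin{rmq}
The process inside \eqref{eq:budget} is a non-negative local martingale, as we see below, and (R3) asks that it be a true martingale. For non-negative utilities, $x\sU_x\le\sU$ and $C\sV_C\le\sV$, so this follows when $Q$ is a true martingale along the optimum. For the CRRA criteria of \cite{BMZ}, the two properties are equivalent.
\end{rmq}

It is convenient to work with marginal utility. We call $(F,h,C)$ a \emph{marginal system} if the following conditions hold. First, $F$ is a smooth It\^o field with $F>0>F_x$, and $N_tF(t,N_t\,\cdot)$ is insulated. Second, $h\in\Kb$, $C\in\K$, $C\ge0$ and $C_x\ge0$, and \eqref{eq:wealth} with feedback $(h,C)$ has a global positive solution from every $(t,x)$. Third,
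\begin{equation}\label{eq:marg}
F^0+(\lambda h-C)F_x+\tfrac12h^2F_{xx}+hF^S_x=0,\qquad F^S+hF_x=-\lambda F .
\end{equation}
These identities say that $Y_t=F(t,X_t)$ has no drift and has volatility $-\lambda Y$ along $W^S$. Hence $X'Y+\int C'Y\,dt$ is a local martingale for \emph{every} wealth process $X'$ of agent $i$ with consumption $C'$. We call the system \emph{exact} if \eqref{eq:budget} holds for $Y=F(\cdot,X)$.

\begin{lem}\label{lem:marg}
\begin{enumerate}[(a)]
\item If $(U,V)$ is regular, then $(\sU_x,h^*,C^*)$ is an exact marginal system.
\item Let $(F,h,C)$ be a marginal system with $C(t,x)=c_tx$, where $c>0$ is bounded, and let $\Lambda_t=\exp\int_0^tc_s\,ds$. Then $(F(t,x/\Lambda_t),\Lambda_th(t,x/\Lambda_t),0)$ is a marginal system. Each of the two systems is exact if and only if $\Lambda XY$ is a martingale from every starting point.
\item In the setting of (b), there is a pair $(U,V)$ satisfying (R1) and (R2), with $\sU_x=F$ and $(h^*,C^*)=(h,C)$. It is regular if the system is exact.
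\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $N_t\sU_x(t,N_tx)=U_x(t,x)$, which is insulated. The second identity in \eqref{eq:marg} is the first order condition in $h$. The first is the $x$-derivative of \eqref{eq:HJB}. The condition $\sV_C(t,C^*)=\sU_x$ shows that $C^*$ increases with $x$.

(b) Substitution gives \eqref{eq:marg} for the new triple, whose wealth process is $\Lambda X$. On $[0,T]$, the local martingale $\Lambda XY$ is at most a constant times $XY+\int cXY\,dt$. The latter is at most $\Lambda XY+\int_0^Tc\Lambda XY\,dt$, and this integral has finite expectation. So one of them is a true martingale if and only if the other is. For a later starting time $t$, argue conditionally on $\F_t$.

(c) Let $X$ start from $(0,x^i)$, and let $dq_t=-c_tq_t\,dt-X_tY_t\,dM_t$ with $q_0=0$. Set
\[
\sU(t,x)=q_t+\int_{X_t}^xF(t,r)\,dr,\qquad \sV(t,C)=c_t\,\sU(t,C/c_t).
\]
The expression in braces in \eqref{eq:HJB} is concave, and its first order conditions hold at $(h,c_tx)$. By \eqref{eq:marg}, the left side of \eqref{eq:HJB} does not depend on $x$. At $x=X_t$ it equals the drift of $q+\int cq\,dt$, which is zero. This proves (R2).

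Since $U_x$ is insulated, the part of $dU(t,x)$ driven by the competitors' noises is some $dM'_t$ that does not depend on $x$. The corresponding part of $d[U(t,X_t/N_t)]$ is $dM'_t-X_tY_t\,dM_t$. As $U(t,X_t/N_t)=q_t$, we get $dM'=0$, which proves (R1).
\end{proof}

\subsection{Utilities generated by CRRA preferences}

For Inada utilities, the sum $u+v$ adds the marginals. The sup-convolution
\[
(u\,\square\, v)(x)=\sup_{0<r<x}\{u(r)+v(x-r)\}
\]
adds the conjugates, hence the inverse marginals. Both operations preserve the Inada property.

\begin{defi}
Let $\Sc_0$ be the smallest class that contains the CRRA marginals $kx^{-\alpha}$, for $k,\alpha>0$, and is stable under sums and sup-convolutions. Let $\Sc$ be its closure among utilities.
\end{defi}

An element of $\Sc_0$ is described by a finite tree, with powers at the leaves and one of the two operations at every other node. Both classes are invariant under $u\mapsto r\,u(r'\,\cdot)$ for $r,r'>0$.

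\begin{prop}\label{prop:S}
\begin{enumerate}[(i)]
\item For a positive measure $\varrho$ on $(0,\infty)$, the class $\Sc$ contains every utility with $f(x)=\int x^{-\alpha}\varrho(d\alpha)$ or $f^{-1}(y)=\int y^{-1/\alpha}\varrho(d\alpha)$.
\item If $f\in\Sc$, then $z\mapsto\log f(e^z)$ is convex. That is, relative risk aversion is non-increasing.
\item The converse of (ii) fails: $f_*(x)=\max(x^{-1/2},x^{-2})$ is not in $\Sc$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), truncate and discretize $\varrho$. The convexity in (ii) holds for powers. It is preserved by sums, by passing from $f$ to $f^{-1}$, and by limits.

For (iii), let $f\in\Sc_0$ have leaves $f_v(x)=k_vx^{-\alpha_v}$. There are positive increasing functions $X_v$ such that
\[
\sum_vX_v(x)\,f_v(X_v(x'))=xf(x')\qquad\text{for all }x,x'>0 .
\]
This is Tellegen's identity for electrical networks, and it follows by induction. For a sum, keep the functions $X_v$ of both terms. For a sup-convolution of $f_1$ and $f_2$, compose them with $f_1^{-1}\circ f$ and $f_2^{-1}\circ f$. If $f(1)=1$, the weights $X_v(1)f_v(X_v(1))$ form a probability on the leaves. With $s_x=X_v(x)/X_v(1)$, the identity reads $\e_f[s_xs_{x'}^{-\alpha}]=xf(x')$.

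Suppose that $f_j\in\Sc_0$ and $f_j\to f_*$. We may assume $f_j(1)=1$. Let $q_j$ be the weight of $\{\alpha<1\}$. Fix $0<\delta<1/2$ and $1<x<x'$. On $\{\alpha\le\delta\}$ we have $s_x^{1-\alpha}\le(s_{x'}s_x^{-\alpha})^{\frac\delta{1+\delta}}(s_xs_{x'}^{-\alpha})^{\frac1{1+\delta}}$. Split $\e_{f_j}[s_x^{1-\alpha}]$ over $\alpha\le\delta$, $\delta<\alpha<1$ and $\alpha\ge1$. H\"older's inequality gives
\[
xf_j(x)\le\big(x'f_j(x)\big)^{\frac\delta{1+\delta}}\big(xf_j(x')\big)^{\frac1{1+\delta}}+x^{1-\delta}q_j^{\delta}+1 .
\]
Let $j\to\infty$, then $x'\to\infty$, then $\delta\to1/2$. We get $\sqrt x\le\sqrt{x\liminf q_j}+1$ for all $x>1$, so $q_j\to1$. The inverses $f_j^{-1}$ satisfy the same identity, with the same weights and with $(s,\alpha)$ replaced by $(s^{-\alpha},1/\alpha)$. They converge to $f_*^{-1}=f_*$. So the weight of $\{\alpha>1\}$ also tends to one, a contradiction.
\end{proof}

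\paragraph{A finite-dimensional test -} For an Inada utility $u$ with marginal $f$, let
\[
\Gamma_f(x,y)=xy-u(x)+\widetilde u(y)=\int_{f^{-1}(y)}^x(y-f(r))\,dr\ \ge0
\]
be the gap in Fenchel's inequality. The function $xy-\Gamma_f(x,y)$ increases in both variables. By concavity of $u$,
\begin{equation}\label{eq:minty}
(x-x')(y-f(x'))\le\Gamma_f(x,y)\qquad\text{for all }x'>0 .
\end{equation}
For $\bx,\by\in(0,\infty)^m$, define
\[
\Phi(\bx,\by)=\sup_{u\in\Sc_0}\sum_{j=1}^m\big(u(x_j)-\widetilde u(y_j)\big)=\bx\cdot\by-\inf_{f\in\Sc_0}\sum_{j=1}^m\Gamma_f(x_j,y_j),
\]
and set $\Phi(0,\by)=0$.

\begin{lem}\label{lem:Phi}
We have $0\le\Phi(\bx,\by)\le\bx\cdot\by$. In each of $\bx$ and $\by$ separately, $\Phi$ is positively homogeneous, concave and non-decreasing, and it is jointly continuous on $(0,\infty)^{2m}$. A utility $f$ belongs to $\Sc$ if and only if $\Phi(\bx,\by)=\bx\cdot\by$ whenever $m\ge1$ and $y_j=f(x_j)$ for all $j$. It suffices to test rational $x_j$.
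\end{lem}

\begin{proof}
The upper bound is Fenchel's inequality. The lower bound follows from $u=\delta\log$ as $\delta\to0$. Replacing $u$ by $ru(\cdot/r)$, or by $ru$, gives homogeneity in $\bx$, or in $\by$. Using $u\,\square\, v$ gives superadditivity in $\bx$. Using $u+v$, whose conjugate at $y+y'$ is at most $\widetilde u(y)+\widetilde v(y')$, gives superadditivity in $\by$. Concavity and monotonicity follow. Monotonicity and homogeneity give continuity.

If $f_l\in\Sc_0$ and $f_l\to f$, then $f_l^{-1}(f(x))\to x$, so $\Gamma_{f_l}(x,f(x))\to0$ for every $x$. Conversely, the test provides $f_l\in\Sc_0$ with $\Gamma_{f_l}(x,f(x))\to0$ for every rational $x$. Applying \eqref{eq:minty} with rational $x$ on either side of $x'$ gives $f_l(x')\to f(x')$.
\end{proof}

\section{Admissible utilities in the $n$-agent problem} \label{sect:n}

We now prove that regular criteria take their values in $\Sc$, and that no smaller closed class has this property. Throughout, the agent $i$ is fixed.

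\subsection{A restriction that holds for every volatility}

\begin{ass}[Consumption]\label{ass:cons}
One of the following holds:
\begin{enumerate}[(A)]
\item $V(t,\cdot)\in\Sc$, $dt\otimes d\p$-a.e.
\item $C^*(t,x)=c_tx$ for a bounded process $c$.
\end{enumerate}
\end{ass}

Case (A) covers every CRRA consumption utility, even with a random risk aversion. Case (B) is the state independence of the consumption rate imposed in the mean-field analysis of \cite{BMZ}, with a bounded rate. It does not restrict the shape of $V$ in advance.

\begin{thm}\label{thm:nec}
Let the competitors follow arbitrary strategies, and let $(U,V)$ satisfy Assumption \ref{ass:cons}.
\begin{enumerate}[(i)]
\item If $(U,V)$ is regular and Assumption \ref{ass:pers} holds, then a.s.\ $U(t,\cdot)\in\Sc$ for all $t\ge0$.
\item For every utility $u\notin\Sc$, there is a constant $K(u)<\infty$, depending only on $u$, with the following property. If $\int_0^T\kappa_t^2\,dt\ge K(u)$ a.s.\ and $(U,V)$ is regular on $[0,T]$, then $U_x(0,\cdot)\ne u'$.
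\end{enumerate}
\end{thm}

For a smooth marginal $f$ with relative risk aversion $R(r)=-rf'(r)/f(r)>0$, we measure the departure from CRRA on $[x,x']$ by
\[
\D(f;x,x')=\int_x^{x'}\big(r\,\partial_rR^{1/4}(r)\big)^2f(r)\,dr .
\]
Let $X_t(x)$ be the wealth process of a marginal system started from $(0,x)$. Since the coefficients are smooth, these solutions form a flow of smooth increasing local diffeomorphisms up to explosion \cite[Section 4.7]{Kunita}. No explosion occurs from rational points, hence by monotonicity from any point.

\begin{prop}[Dissipation inequality]\label{prop:diss}
For every marginal system and all $0<x<x'$,
\begin{equation}\label{eq:diss}
\e\int_0^\infty\kappa_t^2\,\D\big(F(t,\cdot);X_t(x),X_t(x')\big)\,dt\ \le\ \tfrac12\,x'F(0,x).
\end{equation}
For a system defined on $[0,T]$, the same holds with the integral stopped at $T$.
\end{prop}

\begin{proof}
\textbf{Derivatives of the flows -} Fix a starting point $r$. Write $X=X(r)$, $Y=F(\cdot,X)$ and $J=\partial_rX>0$, and evaluate all fields at $(t,X_t)$. Then
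\[
dJ=J\big(h_x(dW^S+\lambda\,dt)-C_x\,dt\big).
\]
By the It\^o-Ventzel formula, the drift of $\partial_rY=F_xJ$, divided by $J$, is
\[
F^0_x+(\lambda h-C)F_{xx}+\tfrac12h^2F_{xxx}+hF^S_{xx}+(\lambda h_x-C_x)F_x+h_x(F^S_x+hF_{xx}).
\]
This is the $x$-derivative of the first expression in \eqref{eq:marg}, so it vanishes. The volatility of $\partial_rY$ along $W^S$ is $J\,\partial_x(F^S+hF_x)=-\lambda\,\partial_rY$. Consequently, the positive processes
\[
\Theta=JY,\qquad \Xi=-X\,\partial_rY
\]
have drifts $-C_x\Theta\le0$ and $-(C/X)\Xi\le0$. Their ratio $\Xi/\Theta$ equals $R_t(X_t)$, where $R_t$ is the relative risk aversion of $F(t,\cdot)$.

\smallskip\noindent
\textbf{A volatility that cannot be removed -} The field $R_t(N_t\,\cdot)$ is insulated, and so is $e^{M}X/N$. Hence the part of $d\log R_t(X_t)$ driven by the competitors' noises is $-(x\partial_x\log R_t)(X_t)\,dM_t$. By It\^o's formula, the finite variation part of $d\sqrt{\Theta\Xi}$ is at most $-\frac18\sqrt{\Theta\Xi}\,d\langle\log(\Xi/\Theta)\rangle$. Since $\sqrt{\Theta\Xi}=\sqrt{R}\,JY$ and $\sqrt R\,(x\partial_x\log R)^2=16(x\partial_xR^{1/4})^2$, localization and positivity give
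\[
2\,\e\int_0^\infty\kappa_t^2\,\big(x\partial_xR_t^{1/4}\big)^2(X_t)\,Y_tJ_t\,dt\ \le\ \sqrt{\Theta_0\Xi_0}=\sqrt{F(0,r)\cdot r|F_x(0,r)|}.
\]

\smallskip\noindent
\textbf{Integration in the starting point -} Integrate over $r\in[x,x']$. On the left, change variables from $r$ to $X_t(r)$. On the right, use the Cauchy-Schwarz inequality, and note that $\int_x^{x'}F(0,r)\,dr$ and $\int_x^{x'}r|F_x(0,r)|\,dr$ are both at most $x'F(0,x)$.
\end{proof}

The next lemma says that a utility with small $\D$ nearly passes the test of Lemma \ref{lem:Phi}. For $\eta\in(0,1)$ and $\mathbf 1=(1,\dots,1)$, write $\bx^\eta=\bx+\eta x_m\mathbf 1$ for vectors of wealths or consumptions, and $\by^\eta=\by+\eta y_1\mathbf 1$ for vectors of marginal utilities.

\begin{lem}\label{lem:near}
Let $f$ be smooth with $f>0>f'$, let $x_1<\dots<x_m$, and let $y_j=f(x_j)$. Then
\[
\Phi(\bx^\eta,\by^\eta)\ \ge\ \bx\cdot\by-m\eta\,x_my_1-2^{10}m\,\eta^{-7}\,\D(f;x_1,x_m).
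\]
\end{lem}

\begin{proof}
By homogeneity, assume $x_m=y_1=1$. Since $\Phi\ge0$ and $\bx\cdot\by\le m$, we may assume $\D\le2^{-10}\eta^7$. Let $I=\{x\in[x_1,1]:x\ge\eta,\ f(x)\ge\eta\}$. If $x_j\notin I$, then $x_jy_j<\eta$. So we may assume that $I=[x_-,x_+]$ is non-empty.

Let $l=\log(x_+/x_-)$, and let $\alpha$ be the mean of $R$ over $I$ with respect to $dx/x$, or $R(x_-)$ if $l=0$. Then $\alpha$ is a value of $R$ on $I$, and $\alpha l=\log(f(x_-)/f(x_+))$. Thus $l\max(1,\alpha)\le1/\eta$. Since $xf(x)\ge\eta^2$ on $I$, the oscillation $\omega$ of $R^{1/4}$ on $I$ satisfies $\omega^2\le l\eta^{-2}\D$, so $\omega\le\eta^2/32$. On $I$ we therefore have
\[
|R-\alpha|\le4\omega(\alpha^{1/4}+1)^3\le\eta^2\max(1,\alpha).
\]
The power $g(x)=f(x_-)(x/x_-)^{-\alpha}$ agrees with $f$ at $x_\pm$, and $|\log f-\log g|\le\eta$ on $I$. Both functions are at most one there, so $|f-g|\le\eta$ on $I$.

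Let $x_j'$ be the point of $I$ nearest to $x_j$, and let $y_j'=g(x'_j)$. If $x_j<x_-$, then $x_j'=\eta$ and $y_j'\le y_j$. If $x_j>x_+$, then $x'_j\le x_j$ and $y_j'=\eta$. In all cases, $x_j'\le x_j+\eta$, $y'_j\le y_j+\eta$ and $x_j'y_j'\ge x_jy_j-\eta$. Lemma \ref{lem:Phi} now gives $\Phi(\bx^\eta,\by^\eta)\ge\Phi(\bx',\by')=\bx'\cdot\by'\ge\bx\cdot\by-m\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
By Lemma \ref{lem:marg}, we may work with an exact marginal system of one of two kinds. In case (A), $F(t,x)=\sV_C(t,C(t,x))$ with $\sV(t,\cdot)\in\Sc$. In case (B), $C=0$. By scale invariance, $U(t,\cdot)\in\Sc$ if and only if $F(t,\cdot)\in\Sc$.

Fix $x_1<\dots<x_m$, and let $y_j=F(0,x_j)$. Let $\bX$, $\bC$ and $\bY$ be the vectors of wealths, consumptions and marginal utilities started from these points. In both cases, Lemma \ref{lem:Phi} gives
\begin{equation}\label{eq:cons}
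\Phi(\bC_t^\eta,\bY_t^\eta)\ge\Phi(\bC_t,\bY_t)=\bC_t\cdot\bY_t .
\end{equation}

\smallskip\noindent
\textbf{A supermartingale inequality -} We claim that, for every bounded stopping time $\tau$,
\begin{equation}\label{eq:super}
\e\Big[\Phi(\bX^\eta_\tau,\bY^\eta_\tau)+\int_0^\tau\Phi(\bC^\eta_t,\bY^\eta_t)\,dt\Big]\le\Phi(\bx^\eta,\by^\eta).
\end{equation}
Multiply the $2m$ arguments of $\Phi$ by independent variables with a smooth density supported in $[1-\delta,1+\delta]$, and average. The resulting function $\Psi$ is smooth, separately concave and separately homogeneous, and it lies between $(1-\delta)^2\Phi$ and $(1+\delta)^2\Phi$.

We have $d\bX^\eta=\mathbf h\,(dW^S+\lambda dt)-\bC^\eta dt$ for some vector $\mathbf h$. Also, $\bY^\eta$ is a local martingale with volatility $-\lambda\bY^\eta$ along $W^S$. By separate concavity, the drift of $\Psi(\bX^\eta,\bY^\eta)$ is at most
\[
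\Psi_{\bx}\cdot(\lambda\mathbf h-\bC^\eta)-\lambda\,\mathbf h\cdot\Psi_{\bx\by}\bY^\eta=-\Psi_{\bx}\cdot\bC^\eta\le-\Psi(\bC^\eta,\bY^\eta).
\]
The equality is Euler's relation $\Psi_{\bx\by}\by=\Psi_{\bx}$. The inequality uses concavity and homogeneity in $\bx$. Localization and Fatou's lemma give \eqref{eq:super} for $\Psi$, and we let $\delta\to0$.

\smallskip\noindent
\textbf{Use of the dissipation inequality -} Write $\D_t=\D(F(t,\cdot);X_t(x_1),X_t(x_m))$. Insert \eqref{eq:cons} and Lemma \ref{lem:near} into \eqref{eq:super}. By exactness, $\e[\bX_\tau\cdot\bY_\tau+\int_0^\tau\bC\cdot\bY\,dt]=\bx\cdot\by$. The product of the last wealth and the first marginal utility is a supermartingale. Therefore
\[
\Phi(\bx^\eta,\by^\eta)\ge\bx\cdot\by-m\eta\,x_my_1-2^{10}m\,\eta^{-7}\,\e[\D_\tau].
\]
Suppose that $\int_0^T\kappa_t^2dt\ge K$ a.s., and let $\tau_s=\inf\{t:\int_0^t\kappa^2\ge s\}$. Then $\tau_s\le T$ for $s\le K$, and $\int_0^K\D_{\tau_s}ds\le\int_0^T\kappa_t^2\D_t\,dt$. Averaging over $s\in[0,K]$ and using \eqref{eq:diss}, we obtain
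\begin{equation}\label{eq:quant}
\Phi(\bx^\eta,\by^\eta)\ \ge\ \bx\cdot\by-m\,x_my_1\Big(\eta+\frac{2^9}{\eta^7K}\Big).
\end{equation}

\smallskip\noindent
\textbf{End of the proof -} Under Assumption \ref{ass:pers}, let $K\to\infty$ and then $\eta\to0$. Lemma \ref{lem:Phi} gives $F(0,\cdot)\in\Sc$. The same argument, with flows started at $t$ and expectations conditioned on $\F_t$, gives $F(t,\cdot)\in\Sc$ a.s.\ for each rational $t$. Since $F$ is continuous and $\Sc$ is closed, (i) follows.

If $u\notin\Sc$, choose $\bx$ such that $\Phi(\bx,\by)<\bx\cdot\by$ for $y_j=u'(x_j)$. Then choose $\eta$ small and $K=K(u)$ large, so that \eqref{eq:quant} fails. Both sides of \eqref{eq:quant} are invariant under $(\bx,\by)\mapsto(N_0\bx,\by/N_0)$, which proves (ii).
\end{proof}

\subsection{Nash equilibria with prescribed strategies}

\begin{thm}\label{thm:suf}
Let $(\pi^k,c^k)_{1\le k\le n}$ be bounded strategies, and let $u^1,\dots,u^n\in\Sc$. There is a sequence of regular forward Nash equilibria, all with exactly these strategies and all satisfying case (B) of Assumption \ref{ass:cons}, whose initial wealth utilities converge to $u^1,\dots,u^n$.
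\end{thm}

Together with Theorem \ref{thm:nec}, this settles the inverse preference problem for the initial utility, up to closure.

\begin{cor}\label{cor:main}
Fix bounded strategies for which Assumption \ref{ass:pers} holds for agent $i$. Consider all regular forward Nash equilibria with these strategies that satisfy Assumption \ref{ass:cons}. The closure of the set of their initial utilities $U^i(0,\cdot)$ is $\Sc$.
\end{cor}

In the construction, the agent gradually learns which leaf of a tree describes her preferences. Learning through the traded noise $W^S$ produces sup-convolutions, and learning through $W^\perp$ produces sums.

\paragraph{An auxiliary equation -} Fix times $0=s_0<\dots<s_d$ and finitely many exponents $\alpha_v>0$. Fix smooth functions $\varphi_v(a,b)$ on $\R^d\times\R^d$ whose derivatives of order at least one are bounded. For $\eps\ge0$ and $s\ge s_d$, set $p=0$ and
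\begin{equation}\label{eq:term}
w(s,z,a,b)=\log\sum_v\exp\Big(\varphi_v(a,b)-\alpha_vz-\frac{\eps^2}2(1-\alpha_v)^2(s-s_d)\Big).
\end{equation}
This solves $w_s+\frac{\eps^2}2(w_{zz}+(1+w_z)^2)=0$. On $[s_{k-1},s_k]$, set $p=-w_{a_k}/w_z$ and solve backward in time
\begin{equation}\label{eq:PDE}
w_s+\frac{\eps^2}2\big(w_{zz}+(1+w_z)^2\big)+\frac12\big(p^2(w_{zz}-w_z)+2p\,w_{za_k}+w_{a_ka_k}\big)+\frac12\big(w_{b_kb_k}+w_{b_k}^2\big)=0 .
\end{equation}
Call a smooth function of $(z,a,b)$ \emph{tame} if all its derivatives of order at least one are bounded and its $z$-derivative lies in $[-\max\alpha_v,-\min\alpha_v]$. The function \eqref{eq:term} is tame, with bounds that do not change when constants are added to the $\varphi_v$.

\begin{lem}\label{lem:PDE}
For $\eps>0$, problem \eqref{eq:term}--\eqref{eq:PDE} has a continuous solution $w^\eps$ that is smooth on each time interval and tame uniformly in $s$.
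\end{lem}

\begin{proof}
Consider one interval, with a tame terminal value $g$. In the variables $(z,a_k,b_k)$, the equation has the form
\[
w_s+\Tr\big(\mathcal A(Dw)D^2w\big)+\mathcal H(Dw)=0,
\]
and the other coordinates are parameters. The gradient $Dg$ stays in a compact box on which $w_z<0$. There $\mathcal A$ is uniformly elliptic, since the $(z,a_k)$ block of $2\mathcal A$ is bounded and has determinant $\eps^2$. Modify $\mathcal A$ and $\mathcal H$ outside the box so that they are smooth and constant at infinity, with $\mathcal A$ uniformly elliptic.

We use three classical facts about such equations. The problem for $w-g$ is solvable in H\"older spaces for a short time, controlled by the $C^{2+\delta}$ norm of the data \cite[Section 8.5]{Lunardi}. On interior cylinders, $Dw$ has a H\"older bound that depends only on $\sup|Dw|$ and the coefficients \cite[Chapter VI, \S1]{LSU}. Given this bound, the Schauder estimates control all higher derivatives \cite[Chapter IV]{LSU}.

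Each first derivative of $w$ solves a linear parabolic equation with bounded coefficients and no zeroth order term. By the maximum principle, it stays between the infimum and the supremum of its terminal value. So $Dw$ stays in the box, and $w$ solves the original equation. The interior estimates then bound all derivatives uniformly, and the solution extends to the whole interval. These bounds are uniform in the parameters. Difference quotients in the parameters solve linear equations with uniformly smooth bounded coefficients and data. By induction on the order, $w$ is smooth in the parameters, with bounded derivatives. Thus $w(s_{k-1},\cdot)$ is tame, and we pass to the previous interval.
\end{proof}

\begin{lem}\label{lem:embed}
Let all strategies be bounded, let $\eps>0$, and let $w=w^\eps$. Agent $i$ has a regular criterion with $C^*(t,x)=c^i_tx$, for which $(\pi^i,c^i)$ is optimal from $x^i$, and such that $\sU_x(0,x)=\exp w(0,\log x,0,0)$.
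\end{lem}

\begin{proof}
\textbf{Factors -} Let $\rho_t=\kappa_t/\eps$ and $A_t=\int_0^t\rho_s^2ds$, so that $d\langle M\rangle=\eps^2dA$. For a bounded process $\ell$, define $a,b,G$ by $a_0=b_0=0$, $G_0=1$ and
\begin{gather*}
da_k=\rho\,\mathbf 1_{\{s_{k-1}\le A<s_k\}}\big(dW^S+(\lambda-\ell)\,dt\big),\qquad db_k=\rho\,\mathbf 1_{\{s_{k-1}\le A<s_k\}}\,dW^\perp,\\
dG=G\big(\ell\,(dW^S+\lambda\,dt)-c^i\,dt\big).
\end{gather*}
With $w$ and $p$ evaluated at $(A_t,\log(x/G_t)-M_t,a_t,b_t)$, set
\begin{equation}\label{eq:F}
F(t,x)=H_t\,e^{w-M_t},\qquad h(t,x)=x(\ell_t+\rho_tp),\qquad C(t,x)=c^i_tx .
\end{equation}
Then $F>0>F_x$. The field $N_tF(t,N_tx)$ is a function of $x$ and of the insulated processes $A,a,b,G,H$ and $Ne^{-M}$, so it is insulated. Since $p$ is bounded and Lipschitz, the wealth equation has global positive solutions.

\smallskip\noindent
\textbf{Consistency -} For such a solution $X$, let $Z=\log(X/G)-M$. While $s_{k-1}\le A<s_k$, we have $dZ=p\,da_k-\frac12p^2dA-dM$. It\^o's formula, the identity $pw_z+w_{a_k}=0$ and \eqref{eq:PDE} give
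\[
d(w-M)=w_{b_k}\,db_k-(1+w_z)\,dM-\tfrac12\big(w_{b_k}^2+\eps^2(1+w_z)^2\big)\,dA .
\]
Hence $Y=F(\cdot,X)$ satisfies
\begin{equation}\label{eq:Y}
dY=Y\big(-\lambda\,dW^S+w_{b_k}\,db_k-(1+w_z)\,dM\big).
\end{equation}
For $A\ge s_d$, the same holds without the $db_k$ term. This computation is pointwise in $(t,x)$, so it proves \eqref{eq:marg}. The process $\Lambda XY$ is a stochastic exponential with bounded volatility, hence a martingale. Lemma \ref{lem:marg} now yields a regular criterion.

\smallskip\noindent
\textbf{Matching the strategy -} Choose
\begin{equation}\label{eq:ell}
\ell_t=\varsigma\pi^i_t-\rho_t\,p\big(A_t,\log(X^i_t/G_t)-M_t,a_t,b_t\big).
\end{equation}
This is an SDE for $(\log G,a)$ with bounded Lipschitz coefficients, so it has a unique strong solution. Then $h(t,X^i_t)=\varsigma\pi^i_tX^i_t$, so $X^i$ is the optimal wealth from $x^i$.
\end{proof}

\begin{lem}\label{lem:tree}
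Let $f\in\Sc_0$. There are data \eqref{eq:term}, depending on a parameter $L\ge1$, and Inada marginals $f^L$, such that $f^L\to f$ as $L\to\infty$ and
\[
|w^\eps(0,\log x,0,0)-\log f^L(x)|\le C_L\,\eps^2\qquad\text{for all }x>0 .
\]
Each $f^L$ lies between the minimum and the maximum of the leaves $k_vx^{-\alpha_v}$ of a fixed tree for $f$, and $C_L$ does not depend on the coefficients $k_v$.
\end{lem}

\begin{proof}
Rescale the leaves and insert trivial nodes. Then $f$ is the root of a full binary tree of some depth $d$, with leaves $k_vx^{-\alpha_v}$ indexed by $v\in\{-1,1\}^d$. Its $k$-th branching averages two inverse marginals if $k$ is odd, and two marginals if $k$ is even. Put $s_k=k$, and let $r_k=a_k$ for odd $k$ and $r_k=b_k$ for even $k$. Set
\[
\varphi_v=\log k_v-\sum_{k=1}^d\log\big(1+e^{-Lv_kr_k}\big).
\]
Thus $e^{w(d,\cdot)}$ is a convex combination of the leaves.

\smallskip\noindent
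\textbf{The equation with $\eps=0$ -} For even $k$, equation \eqref{eq:PDE} says that $e^w$ solves the backward heat equation in $b_k$. For odd $k$, let $\zeta$ be the inverse of $w$ in the variable $z$. Implicit differentiation gives $\zeta_{a_k}=p$, and the left side of \eqref{eq:PDE} becomes $-w_z(\zeta_s+\frac12\zeta_{a_ka_k}+\frac12\zeta_{a_k}^2)$. So the equation says that $e^\zeta$ solves the backward heat equation in $a_k$.

We therefore define $w^0$ by Gaussian averaging in $r_k$, alternately of $e^w$ and of $e^\zeta$. The derivatives of the logarithm of such an average are polynomials in weighted averages of the derivatives of the exponent, and its first derivatives are such weighted averages. Hence $w^0$ is tame, with bounds independent of the $k_v$.

Let $f^L(x)=\exp w^0(0,\log x,0,0)$. Both kinds of averaging preserve the bounds given by the minimum and the maximum of the leaves. Suppose that $r_1,\dots,r_k\ne0$ and $r_{k+1}=\dots=r_d=0$. Backward induction and dominated convergence show that, as $L\to\infty$, $e^{w^0(k,\cdot)}$ tends to the marginal at the node $(\operatorname{sgn}r_1,\dots,\operatorname{sgn}r_k)$. For $k=0$, this gives $f^L\to f$.

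\smallskip\noindent
\textbf{Small $\eps$ -} On each interval, the bounded difference $\Delta=w^\eps-w^0$ solves
\[
\Delta_s+\Tr\big(\mathcal A(Dw^\eps)D^2\Delta\big)+\mathbf c\cdot D\Delta=-\frac{\eps^2}2\big(w^0_{zz}+(1+w^0_z)^2\big),
\]
with a bounded vector $\mathbf c$. It vanishes at $s=d$. The maximum principle gives $|\Delta|\le C_L\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suf}]
The strategies are fixed, so each agent can be treated separately. The marginal $(u^i)'(x/N_0)/N_0$ belongs to $\Sc$. Approximate it by some $f\in\Sc_0$, and take $L$ large and then $\eps$ small in Lemma \ref{lem:tree}. Lemma \ref{lem:embed} gives a regular criterion for which $(\pi^i,c^i)$ is optimal and $U^i(0,\cdot)$ is as close to $u^i$ as we wish.
\end{proof}

\section{Mean-field equilibria and their finite-player approximations} \label{sect:MF}

As in \cite{BMZ}, a representative agent has a random type, independent of her noise $W$ and of $B$. The type contains her preferences and the parameters $(x_0,\theta,\mu,\nu,\sigma)$. We assume that $\log x_0,\mu,\nu,\sigma$ are bounded, and we consider strategies for which $\pi$ and $\log c$ are bounded uniformly in the type. The benchmarks are
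\[
N_t=\exp\big(\theta\,\e[\log X_t\,|\,\F^B_t]\big),\qquad N^c_t=\exp\big(\theta\,\e[\log(c_tX_t)\,|\,\F^B_t]\big).
\]
A \emph{regular mean-field equilibrium} is such a strategy together with, for each type, a regular criterion in the filtration of $(W,B)$ for which it is optimal.

\subsection{Equilibria with arbitrary initial utility}

Here $M=0$ and every It\^o field is insulated, so Proposition \ref{prop:diss} gives no information.

\begin{prop}\label{prop:MF}
Let the initial utility $u_0$ of each type be smooth, with $u_0'>0>u_0''$. Every strategy as above is a regular mean-field equilibrium with $U_x(0,\cdot)=u_0'$ and $C^*(t,x)=c_tx$.
\end{prop}

\begin{proof}
We use a change of numeraire and of measure, as in \cite{MZ09}. Let $G=X/x_0$, and set
\[
F(t,x)=\frac{H_t}{N_0}\,u_0'\Big(\frac x{N_0G_t}\Big),\qquad h(t,x)=\varsigma\pi_tx,\qquad C(t,x)=c_tx .
\]
The wealth processes are multiples of $G$, and along them $Y$ is a multiple of $H$. So \eqref{eq:marg} holds, and $\Lambda XY$ is a martingale. Lemma \ref{lem:marg} concludes.
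\end{proof}

\subsection{Limits of $n$-player equilibria}

\begin{ass}\label{ass:MF}
For each type, $\theta>0$, $\nu>0$, and the equilibrium portfolio is a non-zero constant. Moreover, $C^*(t,x)=c_tx$ and $U_x(0,x)\to0$ as $x\to\infty$.
\end{ass}

Constant equilibrium portfolios are the case treated in \cite{LZ}, \cite{LS}, \cite{dRP}. The assumption concerns only the portfolio actually held, and the feedback $h^*(t,x)/x$ may depend on wealth.

Draw independent types, and let $(U^i,\pi^i,c^i)$ be the copy of the equilibrium driven by the $i$-th type and by $(W^i,B)$. We call the equilibrium a \emph{finite-player limit} if the following holds for almost every sequence of types. There are regular forward Nash equilibria of the $n$-player games, satisfying Assumptions \ref{ass:pers} and \ref{ass:cons} for every agent, whose wealth utilities satisfy
\[
U^{i,n}_x(t,x)\longrightarrow U^i_x(t,x)\quad\text{in probability as }n\to\infty,\qquad\text{for all }i,\ t,\ x .
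\]

\begin{thm}\label{thm:MF}
A regular mean-field equilibrium satisfying Assumption \ref{ass:MF} is a finite-player limit if and only if $U(t,\cdot)\in\Sc$ a.s.\ for every $t\ge0$. In that case, the $n$-player equilibrium strategies can be taken equal to $(\pi^i,c^i)_{i\le n}$. The necessity holds without Assumption \ref{ass:MF}.
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{thm:nec}, since $\Sc$ is closed. For sufficiency, fix the types and an agent $i$, and let everybody use the mean-field strategy. In the $n$-player game, $\kappa$ is a constant $\eps_n>0$, and $\eps_n\to0$. We apply Lemma \ref{lem:embed} with $\eps=\eps_n$, so that $A_t=t$. By the conditional law of large numbers, the $n$-player wealth benchmark converges to the mean-field one. It is therefore enough to choose $w=w^n$ so that the field \eqref{eq:F} converges to the mean-field $\sU_x$.

\smallskip\noindent
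\textbf{Normalization -} Let $\overline G=X^i/x^i$. Let $\overline\p$ have density process $\Lambda\overline GH$; it is equivalent to $\p$ on bounded time intervals. Under $\overline\p$,
\[
\widehat W_t=\big(W^S_t+(\lambda-\varsigma\pi^i)t,\ W^\perp_t\big)
\]
is a planar Brownian motion. It is independent of $M$ and generates the filtration of $(W^i,B)$. Set $\phi_t(x)=\sU_x(t,x\overline G_t)/H_t$, so that $\phi_t\in\Sc$.

Let $x_1=x^i,x_2,\dots$ be dense in $(0,\infty)$, and let $y_j=\phi_0(x_j)$. Let $\cX^j$ be the mean-field optimal wealth from $x_j$ divided by $\overline G$, and let $\cY^j=\phi(\cX^j)$. Under $\overline\p$, $\cX^j$ is a local martingale driven by $\widehat W^1$, $\cY^j$ is a local martingale orthogonal to $\widehat W^1$, and $\cX^j\cY^j$ is a martingale. Note that $\cX^1\equiv x^i$.

The points $\cX^j_t$ are a.s.\ dense in $(0,\infty)$. Indeed, the flow is continuous and increasing. The bound $\overline\e[\cX_t^j]\le x_j$ shows that it tends to $0$ at $0$. The bound $\overline\e[\cY^j_t]\le y_j$, with $\phi_0(\infty)=0$ and $\phi_t>0$, shows that it tends to $\infty$ at $\infty$.

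For a solution $w$ of Lemma \ref{lem:PDE}, first take $\ell=\varsigma\pi^i$ in the proof of Lemma \ref{lem:embed}. Then $G=\overline G$, and $(a,b)$ are increments of $\widehat W$. Put $\phi^w_t(x)=F(t,x\overline G_t)/H_t$. From any starting point, let $d\cX'=\cX'p\,d\widehat W^1$ and $\cY'=\phi^w(\cX')$. By \eqref{eq:Y}, this pair has the same three martingale properties as $(\cX^j,\cY^j)$.

\smallskip\noindent
\textbf{Approximation at a late date -} Fix $T$, $m$ and $\eta\in(0,1)$, and write $\Gamma^j(f)=\Gamma_f(\cX^j_T+\eta,\cY^j_T+\eta)$. We claim that, for all large $n$, there is a $w$ with
\begin{equation}\label{eq:gap}
\overline\e\big[\Gamma^j(\phi^w_T)\big]\le\eta(x_j+y_j+3),\qquad j\le m .
\end{equation}
Let $(f_l)$ be a sequence in $\Sc_0$ that is dense in $\Sc$. Since $\phi_T\in\Sc$, there is a first random index $l^*$ such that $\Gamma_{f_{l^*}}(\cX^j_T,\cY^j_T)\le\eta$ for all $j\le m$. Monotonicity of $xy-\Gamma_f$ gives $\overline\e[\Gamma^j(f_{l^*})]\le\eta(x_j+y_j+2)$. It also gives, for every $f$,
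\begin{equation}\label{eq:dom}
\Gamma^j(f)\le(\cX^j_T+\eta)(\cY^j_T+\eta)+\Gamma_f(\eta,\eta).
\end{equation}

We now make three successive approximations in probability. First, replace $l^*$ by $\min(l^*,l_0)$. Second, replace the resulting marginal by $\sum_{l\le l_0}\omega_lf_l$. Here the weights $\omega_l$ sum to one, and each $\log\omega_l$ is a bounded smooth function, with bounded derivatives, of the increments of $\widehat W$ along a partition of $[0,T]$. This random marginal is described by a fixed tree, in which the leaves coming from $f_l$ are multiplied by $\omega_l$.

Third, apply the construction of Lemma \ref{lem:tree} to this tree on $[T,T+d]$, with the increments as parameters. Continue the solution backward over the partition of $[0,T]$ by Lemma \ref{lem:PDE}. Then $\phi^w_T\to\sum\omega_lf_l$ as $n\to\infty$ and then $L\to\infty$.

During each approximation, the marginals lie between the minimum and the maximum of finitely many fixed powers, up to a factor $e^{c(1+|M_T|)}$ for a constant $c$. Since $M_T$ is Gaussian with variance $\eps_n^2T$, the right side of \eqref{eq:dom} is uniformly integrable. So the expectations converge, and \eqref{eq:gap} follows. A diagonal argument gives solutions $w^n$ that satisfy \eqref{eq:gap} with $T_n,m_n\to\infty$ and $\eta_n\to0$. Write $\phi^n=\phi^{w^n}$.

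\smallskip\noindent
\textbf{Convergence at earlier dates -} With $\eta=\eta_n$, consider
\[
\Pi=(\cX^j+\eta-\cX')(\cY^j+\eta-\cY').
\]
The process $\Pi-\eta(\cX^j+\cY^j)$ is the martingale $\cX^j\cY^j+\cX'\cY'+\eta^2$ minus two positive local martingales, so it is a submartingale. By \eqref{eq:minty}, $\Pi_{T_n}\le\Gamma^j(\phi^n_{T_n})$. Hence $\overline\e[\Pi_t^+]\to0$ for fixed $t$ and $j$.

Start $\cX'$ from $(t,x)$. Since the points $\cX^j_t$ are dense and $\phi_t$ is continuous, we obtain $\phi^n_t(x)\to\phi_t(x)$ in probability.

Next, start $\cX'$ from $(0,x^i)$ and take $j=1$. Then $\Pi_0\to0$, so $\liminf\overline\e[\Pi_t]\ge0$, and therefore $\Pi_t\to0$ in $L^1$. Since $\phi_t$ is strictly decreasing and $\phi_t^n\to\phi_t$, this forces $\cX'_t\to x^i$ in probability. The convergence holds in $L^1$ by Scheff\'e's lemma, and uniformly on $[0,t]$ by Doob's inequality. Hence $\int_0^tp^2ds=\langle\log\cX'\rangle_t\to0$ in probability.

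\smallskip\noindent
\textbf{Restoring the exact strategy -} Now choose $\ell$ by \eqref{eq:ell}, so that $(\pi^i,c^i)$ is exactly optimal. The factors become increments of $\widetilde W=(\widehat W^1+\int p\,ds,\widehat W^2)$. The process $X^i/G$ solves the equation of $\cX'$ from $(0,x^i)$, driven by $\widetilde W$. By Girsanov's theorem, the $\overline\p$-law of $(\widetilde W,M)$ on $[0,t]$ has density $\cX'_t/x^i$ with respect to the law of $(\widehat W,M)$. The total variation distance between the two laws therefore tends to zero.

Regard all quantities of the previous step as functionals of the driving paths. Their convergence in probability then persists when $\widehat W$ is replaced by $\widetilde W$. Thus $G_t\to\overline G_t$, $\widetilde W\to\widehat W$ uniformly on $[0,t]$, and $\phi^n_t(x;\widetilde W,M)-\phi_t(x;\widetilde W)\to0$. By Lusin's theorem and the total variation convergence, also $\phi_t(x;\widetilde W)\to\phi_t(x;\widehat W)$. By monotonicity, these convergences are locally uniform in $x$. Therefore
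\[
F(t,x)=H_t\,\phi^n_t(x/G_t;\widetilde W,M)\longrightarrow H_t\,\phi_t(x/\overline G_t;\widehat W)=\sU_x(t,x)
\]
in probability. The equilibria so constructed satisfy Assumption \ref{ass:pers} and case (B).
\end{proof}

\section{Discussion of the assumptions} \label{sect:disc}

The construction of Proposition \ref{prop:MF} shows that no restriction remains if the utility may react to every noise in the benchmark. We now examine the other assumptions. In the examples, all initial wealths equal one, all strategies are constant, $\theta_i>0$, and $|\nu_k\pi^k|=\bar v>0$. Thus $\kappa^2=\theta_i^2\bar v^2/(n-1)$.

\paragraph{Finite horizons -} By Theorem \ref{thm:nec}(ii), a regular criterion that satisfies Assumption \ref{ass:cons} and starts outside $\Sc$ lives for a time $O(n)$. This order is attained. Let $f_0(x)=1/(x^{1/2}+x^2)$, and let $\xi$ be a standard normal variable. Set
\[
\psi(s,x)=\e\big[e^{\sqrt{1-s}\,\xi}f_0(xe^{\sqrt{1-s}\,\xi})\big],\qquad F^{(1)}(t,x)=H_te^{-M_t}\psi\big(\kappa^2t,\,xe^{-M_t}/X^i_t\big).
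\]
The function $e^z\psi(s,e^z)$ solves the backward heat equation and has a bounded logarithmic derivative in $z$. So $(F^{(1)},\varsigma\pi^ix,c^ix)$ is an exact marginal system up to time $(n-1)/(\theta_i\bar v)^2$. Its initial marginal is comparable to $\min(x^{-1/2},x^{-2})$, so it is not in $\Sc$ by Proposition \ref{prop:S}(ii).

\paragraph{Strict local martingales -} Condition \eqref{eq:budget} cannot be dropped. The logarithmic field $F^{(2)}(t,x)=H_tX^i_t/x$ satisfies \eqref{eq:marg} for all time, with the same feedback. Let $\mathcal L\ge0$ be a local martingale driven by $W^\perp$ that is absorbed at zero before time $1/\kappa^2$. Since \eqref{eq:marg} is linear in $F$, the field $F^{(2)}+\mathcal LF^{(1)}$ defines a marginal system for all time. By Lemma \ref{lem:marg}(c), it gives a global solution of the HJB-SPDE. As $\Sc$ is closed and scale invariant, the initial utility is outside $\Sc$ when $\mathcal L_0$ is large.

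\paragraph{Unrestricted consumption utility -} Assumption \ref{ass:cons} cannot be dropped either. Let $u$ have the increasing relative risk aversion $R(x)=1+\frac14\tanh(\log x)$, and let $U(t,x)=e^{-rt}u(x)$. Solve \eqref{eq:marg} for $h$ and $C$. Then $h/x$ is bounded, and $C=x(r-\chi)/R(x/N_t)$, where $\chi$ and $x\chi_x$ are bounded independently of $r$. For large $r$, the field $C$ is positive and strictly increasing in $x$. Define $\sV$ by $\sV_C(t,C)=\sU_x$, with the additive term fixed by \eqref{eq:HJB}. The rate $C/x$ and the volatilities of $\log X$ and $\log Y$ are bounded, so the criterion is regular. Yet $u\notin\Sc$.

\section*{Conclusion}

Under asset specialization, utility volatility can reproduce any bounded behavior, but it cannot support arbitrary preferences. For regular criteria with persistent competition, under Assumption \ref{ass:cons}, the admissible initial utilities have closure $\Sc$, the class generated by CRRA utilities through sums and sup-convolutions (Corollary \ref{cor:main}). The restriction comes from a term of order $1/n$, and the mean-field game does not see it. Under Assumption \ref{ass:MF}, it is the only obstruction to being a finite-player limit (Theorem \ref{thm:MF}). We have not determined which elements of $\Sc$ are attained exactly for a given $n$. Nor have we proved the sufficiency in Theorem \ref{thm:MF} for non-constant equilibrium portfolios.

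\begin{thebibliography}{99}
\small
\bibitem{AZ} B. Angoshtari and T. Zariphopoulou. On the solvability and regularization of inverse investment problems. arXiv:2612.27535, 2026.
\bibitem{AGZ} M. Anthropelos, T. Geng and T. Zariphopoulou. Competition in fund management and forward relative performance criteria. \emph{SIAM J. Financial Math.}, 13, 2022. arXiv:2011.00838.
\bibitem{AH} R. Aumann and S. Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.}, 54, 1986.
\bibitem{ASS} L. Avanesyan, M. Shkolnikov and R. Sircar. Construction of forward performance processes in stochastic factor models and an extension of Widder's theorem. arXiv:1805.04535, 2018.
\bibitem{AS} L. Avanesyan and R. Sircar. Power mixture forward performance processes. arXiv:2012.10847, 2020.
\bibitem{BMZ} G. Broux-Quemerais, A. Matoussi and C. Zhou. Optimal investment and consumption under forward utilities with relative performance concerns. arXiv:2506.22514, 2025.
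\bibitem{Burk} D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12, 1984.
\bibitem{dRP} G. dos Reis and V. Platonov. Forward utility and market adjustments in relative investment-consumption games of many players. \emph{SIAM J. Financial Math.}, 13, 2022.
\bibitem{EKHM} N. El Karoui, C. Hillairet and M. Mrad. Consistent utility of investment and consumption: a forward/backward SPDE viewpoint. \emph{Stochastics}, 90, 2018.
\bibitem{EKM} N. El Karoui and M. Mrad. An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. \emph{SIAM J. Financial Math.}, 4, 2013.
\bibitem{Kallblad} S. K\"allblad. Black's inverse investment problem and forward criteria with consumption. \emph{SIAM J. Financial Math.}, 11, 2020.
\bibitem{Kramkov} D. Kramkov. Existence of an endogenously complete equilibrium driven by a diffusion. \emph{Finance Stoch.}, 19, 2015.
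\bibitem{KS} D. Kramkov and M. S\^{\i}rbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LS} D. Lacker and A. Soret. Many-player games of optimal consumption and investment under relative performance criteria. \emph{Math. Financ. Econ.}, 14, 2020.
\bibitem{LZ} D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance}, 29, 2019.
\bibitem{LSU} O. Lady\v{z}enskaja, V. Solonnikov and N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{Lunardi} A. Lunardi. \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.
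\bibitem{Milton} G. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.
\bibitem{MZ09} M. Musiela and T. Zariphopoulou. Portfolio choice under dynamic investment performance criteria. \emph{Quant. Finance}, 9, 2009.
\bibitem{MZ10} M. Musiela and T. Zariphopoulou. Portfolio choice under space-time monotone performance criteria. \emph{SIAM J. Financial Math.}, 1, 2010.
\bibitem{Z24} T. Zariphopoulou. Mean field and $n$-player games in It\^o-diffusion markets under forward performance criteria. \emph{Probab. Uncertain. Quant. Risk}, 9, 2024.
\end{thebibliography}

\end{document}
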